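\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arcsinh}{arcsinh}

\title{\textbf{Degree Is Depth:\\ The Kernel-to-Rich Transition in Nonlinear Two-Layer Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonal linear networks are the standard solvable model of the transition between the kernel and rich regimes. Their implicit bias is an explicit regularizer, determined by the depth and the scale. We prove that the same regularizers govern a fully connected \emph{nonlinear} network. We train both layers of a polynomially wide two-layer network by gradient flow on the unregularized squared loss, using about $d^D$ samples from the Boolean cube, for any $D\ge2$. The target is a dense polynomial of degree below $D$ plus a noisy sparse part whose degree-$D$ monomials are disjoint. Throughout the transition, the network converges to an interpolant that asymptotically coincides with the minimizer of one data-independent regularizer. This regularizer treats each Fourier coefficient as a diagonal linear network \emph{whose depth is the degree of the coefficient}. We deduce the exact test error as a function of the scale. In the rich limit the network soft-thresholds Fourier coefficients at an explicit level, and it generalizes from polynomially fewer samples than any kernel method.
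\end{abstract}

\section{Introduction}

Wide networks with a large output scale train like kernel methods \cite{jacot,chizat}, and in this ``kernel regime'' we know precisely what they learn. Gradient flow selects the interpolant of least RKHS norm, whose test error has been computed for polynomially many samples in high dimension \cite{ghorbani,misiakiewicz,xiao}.

Outside this regime the picture is much less precise. Networks can learn sparse polynomials of degree $D$ from fewer than the $d^D$ samples that kernels need. The proofs give upper bounds on the error, and typically use designed regularizers, layerwise training, projections or sign updates \cite{bai,nichani,abbe,kou,mahankali}. Exact test errors are known after a single gradient step \cite{ba,moniri}, and dynamical mean-field calculations describe full training in certain scalings \cite{montanari,martin}. These results do not identify a regularizer that replaces the RKHS norm as the scale decreases.

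Woodworth et al.~\cite{woodworth} found such a regularizer for depth-$D$ diagonal \emph{linear} networks. It moves from $\ell_2$ to $\ell_1$ as the scale shrinks, and does so faster when $D\ge3$. They observed a similar transition in experiments with nonlinear networks, but considered an exact description of it beyond reach. Later exact results concern other linear networks, commuting parametrizations and single neurons \cite{azulay,tu,li}. Moreover, no nontrivial regularizer is exact on every dataset, even for one ReLU neuron \cite{vardi}. Is the diagonal network, then, only an analogy? We show that for random high-dimensional data with a sparse target it is the true limit of a nonlinear network.

\paragraph{Our Contributions}
In Section \ref{sec:main} we study a fully trained two-layer network for sample sizes within a polynomial factor of $d^D$. We show that (a) gradient flow converges to an interpolant; (b) its implicit bias is that of a diagonal linear network in the Fourier basis, with depth $|S|$ on the coefficient of the monomial indexed by $S$; and (c) its test error follows an explicit curve, which has the known kernel formula at one end. In Section \ref{sec:degree} we locate the critical scale, including its constant, and show that degree has the effect that \cite{woodworth} attributes to depth. To our knowledge, this is the first exact description of the implicit bias of a wide, fully trained nonlinear network across the transition. Proofs are in the appendices.

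\section{Setup and preliminaries}

Inputs $\bx$ are uniform on $\{\pm1\}^d$. We write $\chi_S(\bx)=\prod_{\iota\in S}\bx_\iota$ and $f=\sum_S\hat f(S)\chi_S$. The model is
\begin{equation}\label{eq:net}
f(\bx)=\frac{\alpha}{2k}\sum_{j=1}^{2k}a_j\,\sigma(\ip{v_j}{\bx}).
\end{equation}
As in \cite{chizat}, the scale $\alpha$ multiplies the output and the initialization is unbiased. For $j\le k$ we set $a_j=1$ and $a_{k+j}=-1$, and we draw $v_j=v_{k+j}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. All the $a_j$ and $v_j$ follow gradient flow, at the same rate, on $\sum_{i\le N}(f(\bx_i)-y_i)^2$, where the examples $(\bx_i,y_i)$ are i.i.d. We denote the limiting predictor by $f^\infty_\alpha$.

\begin{assumption}\label{as:act}
The activation $\sigma$ and each of its derivatives is bounded, and $c_n:=\E\,\sigma^{(n)}(G)\ne0$ for all $n\ge1$, where $G$ is a standard Gaussian.
\end{assumption}

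Examples are $\sin+\cos$, and $\tanh(\cdot+b)$ for all but countably many $b$.

\begin{assumption}\label{as:data}
For fixed integers $D\ge2$ and $P$, the label is $y=f_0(\bx)+\tilde y$, where:
\begin{itemize}
\item $f_0$ is any polynomial of degree less than $D$ with $\|f_0\|_{L^2}\le1$;
\item $|\tilde y|\le1$, and for some set $I$ of $P$ coordinates, $(\bx_I,\tilde y)$ is independent of the other coordinates;
\item $\E[\tilde y\chi_S]=0$ whenever $|S|\le D$, except at pairwise disjoint sets $S_1,\dots,S_m\subseteq I$ of size $D$, where it equals $\beta^*_1,\dots,\beta^*_m$.
\end{itemize}
\end{assumption}

This is a Boolean version of the ``low-degree plus sparse'' problem of \cite{nichani}. It also allows label noise and arbitrary terms of degree above $D$ in the coordinates $I$, which the learner does not know. Disjointness is the typical case: boundedly many randomly placed monomials are disjoint with probability $1-O(1/d)$. Let $f^*=\E[y\,|\,\bx]$, let $f^*_{>D}$ be its part of degree above $D$, and let $\varsigma^2=\E(y-f^*)^2$. An event holds \emph{with overwhelming probability} if it fails with probability $O(d^{-M})$ for every $M$.

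\section{The Kernel Regime}

Up to a constant factor, the infinite-width tangent kernel of \eqref{eq:net} at initialization is
\[
\K(\bx,\bx')=\frac1d\,\E_v\big[\sigma'(\ip v\bx)\sigma'(\ip v{\bx'})\ip\bx{\bx'}+\sigma(\ip v\bx)\sigma(\ip v{\bx'})\big]
=\sum_S\kappa_{|S|}\,\chi_S(\bx)\chi_S(\bx').
\]
We check in Appendix \ref{app:prelim} that $\kappa_0=O(1/d)$ and that, for each fixed $n\ge1$,
\begin{equation}\label{eq:kappa}
\kappa_n=n\,c_n^2\,d^{-n}\,(1+O(1/d)),\qquad \max_{n'\ge n}\kappa_{n'}=O(d^{-n}).
\end{equation}
In the kernel regime, training minimizes $\sum_S\hat f(S)^2/\kappa_{|S|}$ among interpolants. This weighted $\ell_2$ norm cannot exploit sparsity, and neither can any other kernel \cite{kamath}. Indeed, a kernel predictor lies in a span of $N$ functions that does not depend on the labels. By Bessel's inequality, its squared error, averaged over the targets $\chi_S$ with $|S|=D$, is at least $1-N/\binom dD$.

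\section{The Implicit Bias of a Two-Layer Network}\label{sec:main}

For $n\ge2$, let $s_n$ solve $s_n'=s_n^{n-1}$ with $s_n(0)=1$. Thus $s_2(z)=e^z$, and $s_n(z)=(1-(n-2)z)^{-1/(n-2)}$ for $n\ge3$. Put $H_0(z)=H_1(z)=z$ and
\[
H_n(z)=\tfrac12\big(s_n(z)^n-s_n(-z)^n\big)\quad\text{for }(n-2)|z|<1,\qquad\quad \tilde q_n(u)=\int_0^uH_n^{-1}.
\]
Each $H_n$ is an odd increasing bijection onto $\R$. Up to normalization, the $\tilde q_n$ are the regularizers of \cite[Theorems 1 and 3]{woodworth}. In the notation used there, $\tilde q_2(u)=q(2u)/4$ is the hypentropy \cite{ghai}, and $\tilde q_n(u)=q_n(2u)/(2n-4)$ belongs to depth $n\ge3$. Define
\begin{equation}\label{eq:Q}
\Q_\alpha(f)=\sum_{S\subseteq[d]}\tilde q_{|S|}\Big(\frac{\hat f(S)}{\mu_{|S|}}\Big),\qquad
\mu_n=\alpha\gamma_n,\qquad \gamma_n=\sqrt{\kappa_n/\max(n,1)},
\end{equation}
where $\hat f(S)$ is required to vanish if $\mu_{|S|}=0$. This functional does not depend on the data, on $N$, or on $D$.

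\begin{theorem}\label{thm:main}
For every $D\ge2$ and $P$ there are $c>0$ and $C_0<\infty$ such that the following holds under Assumptions \ref{as:act} and \ref{as:data}. Suppose
\begin{equation}\label{eq:window}
d^{D-c}\le N\le d^{D+c},\qquad d^{D/2-c}\le\alpha\le d^{D/2+c},\qquad k\ge d^{C_0}.
\end{equation}
Then, with overwhelming probability, gradient flow converges to a network with zero training error, and
\[
\big\|f^\infty_\alpha-f^\Q_\alpha\big\|_{L^2}\le d^{-1/5},\qquad\text{where}\qquad
f^\Q_\alpha=\argmin_f\ \Q_\alpha(f)\ \ \text{s.t.}\ \ f(\bx_i)=y_i\ \text{ for all } i\le N.
\]
\end{theorem}

We will see that the range \eqref{eq:window} contains kernel behavior, $\ell_1$ behavior and the whole crossover between them.

\paragraph{Why Degree Acts as Depth}
Write $w=\sqrt d\,v$. The Fourier coefficient of $\sigma(\ip v\bx)$ at $S$ is close to $c_{|S|}d^{-|S|/2}\prod_{\iota\in S}w_\iota$. Every unit therefore contains a product of depth $|S|$ for each $S$. This observation underlies the analyses of parity learning in \cite{barak,abbe}. The difficulty is that about $d^D$ such products share only $d$ weights, and the network uses all of them in order to interpolate. The weights move as far to memorize the sample as they do to learn the target. Meanwhile, the lower degrees make the dynamics stiff.

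Our proof has three steps. First, we build an explicit trajectory on which the relevant weights follow a diagonal network, while the other weights perform kernel regression on the irrelevant coordinates. Second, we show that these two motions do not interact. The labels $\tilde y$ are independent of the irrelevant coordinates, so the interaction is a sum of independent random operators and can be bounded by matrix concentration. Third, two energy estimates show that gradient flow stays near this trajectory for all time. We then identify the limit through the optimality conditions for \eqref{eq:Q}, following the method of \cite{woodworth}.

\paragraph{Generalization}
Suppose that $N/\binom dD\to\psi\in[0,\infty)$. Let $\mathrm{MP}_\psi$ be the Marchenko--Pastur law with mean $1$ and ratio $\psi$, which is the point mass at $1$ when $\psi=0$. Set
\[
\kappa_==\frac{c_D^2}{(D-1)!},\qquad \kappa_>=\sum_{n>D}\frac{c_n^2}{(n-1)!},\qquad
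\tau=\int\frac{\mathrm{MP}_\psi(du)}{\kappa_=u+\kappa_>},\qquad
\mathsf v=\psi\int\frac{\kappa_=^2\,u\ \mathrm{MP}_\psi(du)}{(\kappa_=u+\kappa_>)^2}.
\]

\begin{theorem}\label{thm:risk}
In the setting of Theorem \ref{thm:main}, let $N/\binom dD\to\psi\in[0,\infty)$. Let $\beta_l$ be the solution of
\begin{equation}\label{eq:prox}
\beta_l+\lambda\,H_D^{-1}(\beta_l/\mu_D)=\beta_l^*,\qquad \lambda=\frac{\alpha}{\tau N\gamma_D},
\end{equation}
and put $\mathsf b=\sum_l(\beta^*_l-\beta_l)^2+\|f^*_{>D}\|_{L^2}^2$. Then, with errors that tend to zero in probability,
\[
\hat f^\infty_\alpha(S_l)=\beta_l+o(1),\qquad\quad \|f^\infty_\alpha-f^*\|_{L^2}^2=\mathsf b+(\mathsf b+\varsigma^2)\,\mathsf v+o(1).
\]
\end{theorem}

The ratio $\lambda/\mu_D$ does not depend on $\alpha$, and $H_D^{-1}$ is concave on $[0,\infty)$. Hence $|\beta_l|$ increases, and the limiting test error decreases, as $\alpha$ decreases. For $\psi>0$ the transition takes place at $\alpha\asymp d^{D/2}$. When $\alpha\gg d^{D/2}$, equation \eqref{eq:prox} becomes linear and gives $\beta_l^*-\beta_l=\beta_l^*/(1+\psi\kappa_=\tau)$, the shrinkage of kernel regression \cite{misiakiewicz,xiao}. When $\alpha\ll d^{D/2}$, the shrinkage disappears.

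\section{The Effect of Degree}\label{sec:degree}

Now take $N=o(d^D)$, so that kernels learn nothing about the degree-$D$ part of the target. Define
\[
\alpha_*=\frac{|c_D|}{\kappa_=+\kappa_>}\cdot\frac{N}{d^{D/2}}\cdot
\begin{cases}2/\log(d^2/N)&\text{if }D=2,\\ D-2&\text{if }D\ge3.\end{cases}
\]

\begin{corollary}\label{cor:rich}
In the setting of Theorem \ref{thm:main}, let $N=o(d^D)$ and $\alpha/\alpha_*\to\lambda_0\in[0,\infty]$. Then, with errors that tend to zero in probability,
\[
\hat f^\infty_\alpha(S_l)=\sign(\beta^*_l)\,(|\beta^*_l|-\lambda_0)_++o(1),\qquad
\|f^\infty_\alpha-f^*\|_{L^2}^2=\sum_l\min(|\beta_l^*|,\lambda_0)^2+\|f^*_{>D}\|_{L^2}^2+o(1).
\]
\end{corollary}

On new inputs, the unregularized network thus behaves as the Lasso on the degree-$D$ monomials, with a penalty proportional to the scale. A monomial goes unlearned until $\alpha$ drops below $|\beta_l^*|\alpha_*$. For a noisy parity with $N=\lceil d^{D-c/2}\rceil$ and $\alpha=d^{D/2-c}$, the network fits the noise exactly and its excess error still tends to zero.

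Two effects of depth found in \cite{woodworth} reappear here as effects of degree, in a network whose depth is fixed. First, the rich limit is $\ell_1$ for every $D$. Second, it is reached sooner for $D\ge3$. For fixed $\beta\ne0$, the shrinkage $H_D^{-1}(\beta/\mu_D)$ then becomes independent of $|\beta|$ at the polynomial rate $\mu_D^{1-2/D}$. For $D=2$ the relative rate is only $1/\log(1/\mu_2)$, and a logarithm enters $\alpha_*$.

\paragraph{Conclusion}
The regularizers of diagonal linear networks give the kernel-to-rich transition of a nonlinear network, with exact constants, at every degree. Our results have three limitations. The exponent $c$ is small and we have not optimized it, so we reach neither $\alpha\to0$ nor the roughly $d^{D-1}$ samples attained by modified algorithms \cite{nichani,kou}. We use a smooth activation and a sign initialization. Finally, overlapping monomials of degree $D$ share their weights, and we do not expect a separable regularizer for them.

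\appendix

\section{Preliminaries for the Proofs}\label{app:prelim}

\paragraph{Conventions}
Put $R=d^c$, $\delta=d^{-1/2}$ and $L=3D+6$, and write $\gamma,\mu,s,H$ for $\gamma_D,\mu_D,s_D,H_D$. Changing the signs of $\sigma$ and of the $a_j$ if needed, we assume $c_D>0$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|\cdot\|_\op$ is the norm of a multilinear form. We write $w^S=\prod_{\iota\in S}w_\iota$. Throughout, $d$ is large.

Constants $C$ may depend on $D,P,\sigma,c$ and on the order $q$ of a moment. We write $A\lesssim B$, or $A=\tO(B)$, if $|A|\le CR^{C'}B$ with an exponent $C'$ that \emph{depends only on $D$ and $P$}. In this sense $\sqrt N$, $\alpha$, $\gamma^{-1}$ and $\delta^{-D}$ are equivalent, and $\log d\lesssim1$. If $\|Z\|_{L^q}\lesssim B$ for every $q$, then $Z\lesssim B$ with overwhelming probability, by Markov's inequality at the cost of one more factor $R$. Only finitely many exponents $C'$ occur. We choose $c$ so that $R^{C'}\le d^{1/100}$ for all of them, then a constant $q_0$ with $R^{-q_0}\le N^{-100}$, and finally $C_0$.

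We use two known inequalities. First, let $Z$ be a vector-valued function of independent variables, and let $Z^{(b)}$ be its value after the $b$th variable is resampled. For $q\ge2$,
\begin{equation}\label{eq:ES}
\|Z-\E Z\|_{L^q}\le C\,\Big\|\big(\textstyle\sum_b|Z-Z^{(b)}|^2\big)^{1/2}\Big\|_{L^q}.
\end{equation}
The real-valued case is in \cite{bblm}. Applying it to each coordinate with $q=2$, and then to $|Z-\E Z|$, gives the general case. Second, let $Y_b\in[-1,1]$ be independent and centered, and let $M_b$ be fixed operators between Euclidean spaces of dimension polynomial in $d$. The matrix Hoeffding inequality \cite[Theorem 1.3]{tropp}, applied to self-adjoint dilations, gives
\begin{equation}\label{eq:MH}
\Big\|\,\|\textstyle\sum_bY_bM_b\|_\op\Big\|_{L^q}\le C\sqrt{\log d}\,\big(\|\sum_bM_b^*M_b\|_\op+\|\sum_bM_bM_b^*\|_\op\big)^{1/2}.
\end{equation}

\paragraph{Fourier Coefficients}
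Let $x=\delta\bx$, which is a unit vector. A superscript $\circ$ on a vector sets its coordinates in $I$ to zero. For $\phi$ with bounded derivatives, the fundamental theorem of calculus in each coordinate of $S$ gives
\begin{equation}\label{eq:fourier}
\E_\bx[\chi_S\,\phi(\ip wx)]=\delta^{|S|}w^S\ \E\,\phi^{(|S|)}\Big(\delta\sum_{\iota\in S}w_\iota U_\iota+\delta\sum_{\iota\notin S}w_\iota\bx_\iota\Big),
\end{equation}
with $U_\iota$ independent and uniform on $[-1,1]$. The last expectation does not depend on the signs of the $w_\iota$. If $|S|$ is bounded and $|w_\iota|=1$ outside $I$, it equals $\E\phi^{(|S|)}(G)+O((1+|w_I|^2)/d)$, by Lindeberg's replacement argument for symmetric summands. Using only $n$ of the coordinates of $S$ bounds the coefficient by $C\delta^n$ whenever $|S|\ge n$ and $\|w\|_\infty\le1$.

Let $\phi_{[n]}^2$ be the square of \eqref{eq:fourier} for $|S|=n$ and $w\in\{\pm1\}^d$. Then $\kappa_n=\frac nd(\sigma')_{[n-1]}^2+\frac{d-n}d(\sigma')_{[n+1]}^2+\frac1d\sigma_{[n]}^2$. This proves \eqref{eq:kappa} and $\kappa_0=O(1/d)$. The same bounds hold for the eigenvalues $\kappa^\circ_n$ of the kernel that ignores $I$,
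\[
\K^\circ(\bx,\bx')=\E_\omega\big[\sigma'(\ip\omega{x^\circ})\sigma'(\ip\omega{x'^\circ})\big]\ip{x^\circ}{x'^\circ}=\sum_{S\cap I=\emptyset}\kappa^\circ_{|S|}\chi_S(\bx)\chi_S(\bx'),
\]
where $\omega$ is uniform on $\{\pm1\}^d$.

\paragraph{The Sample}
Draw $N$ independent test inputs $\bx_{N+1},\dots,\bx_{2N}$. Vectors in $\R^N$ are padded with zeros to lie in $\R^{2N}$. For $r\in\R^{2N}$ put $\ip rf=\sum_ir_if(\bx_i)$ and $\K r=\sum_ir_i\K(\cdot,\bx_i)$. The following events hold with overwhelming probability.
\begin{itemize}
\item[(E1)] $|\ip{x_i^\circ}{x_j^\circ}|\le d^{-1/3}/2$ for $i\ne j$. By diagonal dominance, the Gram matrices of $(x_i^{\otimes n})_i$ and of $(x_i^{\circ\otimes n})_i$ then have eigenvalues at most $2$ for $n\ge L$, and at least $1/2$ for $n=L$.
\item[(E2)] $\|\sum_ix_i^\circ x_i^{\circ\top}\|_\op\le4N/d$. By the Schur product theorem, the Gram matrix of $(x_i^{\circ\otimes n})_i$ then has norm at most $4N/d$ for all $n\ge1$.
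\item[(E3)] Let $[\pi]^2=\sum_Sd^{|S|}\hat\pi(S)^2$. For all polynomials $\pi$ of degree at most $L$, the quantities $\sum_{i\le N}\pi(\bx_i)^2$, $\sum_{i>N}\pi(\bx_i)^2$ and $N\|\pi\|_{L^2}^2$ agree within a factor of $4$ once $R[\pi]^2$ is added to each.
\end{itemize}
Here (E1) is Hoeffding's inequality. The other two follow from the matrix Chernoff bound \cite[Theorem 1.1]{tropp}: a sum of independent positive semidefinite $p\times p$ matrices of norm at most $B$, whose mean is the identity, has spectrum in $[\frac12,2]$ except with probability $2p\,e^{-1/(8B)}$. For (E3), the feature vector $(\delta^{|S|}\chi_S)_{|S|\le L}$ has squared norm at most $3$, so $B=O(1/R)$ after whitening by the regularized covariance.

Define
\[
\|r\|_*^2=\sum_{n=1}^L\Big|\sum_ir_ix_i^{\otimes n}\Big|^2,\qquad \|f\|_\dagger=\sup_{r\ne0}\frac{\ip rf}{\|r\|_*},
\]
and define $\|r\|_\circ$ in the same way as $\|r\|_*$ with $x_i^\circ$ in place of $x_i$. By (E1), $|r|/2\le\|r\|_\circ\le\|r\|_*\le C\sqrt N|r|$. At most $Cd^{(n-|S|)/2}$ tuples in $[d]^n$ have $S$ as their set of entries of odd multiplicity. Hence, for any vectors $V_i$ and any $n\le L$,
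\begin{equation}\label{eq:count}
\Big|\sum_iV_i\otimes x_i^{\otimes n}\Big|^2\le C\sum_{|S|\le n}d^{-|S|}\Big|\sum_i\chi_S(\bx_i)V_i\Big|^2.
\end{equation}

\begin{lemma}\label{lem:test}
On (E1) and (E3), every $f$ that vanishes at the training inputs satisfies $\sum_{i>N}f(\bx_i)^2\lesssim\|f\|_\dagger^2$. Moreover, $\|f_0/\alpha\|_\dagger\lesssim\delta$ and $\sum_{i\le N}f_0(\bx_i)^2\lesssim\alpha^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:count} and duality, $f$ agrees at all $2N$ inputs with a polynomial $\pi$ of degree at most $L$ such that $[\pi]\le C\|f\|_\dagger$. Now apply (E3). For $1\le n<D$, the numbers $\delta^n\ip r{\chi_S}$ with $|S|=n$ are entries of $\sum_ir_ix_i^{\otimes n}$. Also $|\sum_ir_i|=|\tr\sum_ir_ix_i^{\otimes2}|\le\sqrt d\,\|r\|_*$. Thus $\|f_0\|_\dagger\le Cd^{(D-1)/2}$. The last claim follows from (E3).
\end{proof}

\paragraph{The Dynamics}
Index a unit by its initial values $\epsilon=a(0)$ and $\omega=\sqrt d\,v(0)$. Let $\E_k$ be the average over the $2k$ units. In Appendices \ref{app:prelim}--\ref{app:main}, $\E$ now denotes expectation over uniform $(\epsilon,\omega)$. We use coordinates $\theta=(\tilde a,w)$, where $a=\epsilon+\delta\tilde a$ and $v=\delta w$. Write $\Theta$ for the collection of all units, with norm $\|\Theta\|^2=\E_k|\theta|^2$, and set
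\[
F_\Theta=f/\alpha,\qquad g_r(w)=\sum_ir_i\,\sigma(\ip w{x_i}),\qquad G_r(\theta)=(\epsilon+\delta\tilde a)\,g_r(w).
\]
Then $\ip r{F_\Theta}=\E_kG_r(\theta)$. So the derivative $J_\Theta$ of $\Theta\mapsto F_\Theta$ has adjoint $J_\Theta^*r=\nabla G_r(\theta)$. After time is multiplied by $\alpha^2d/k$, gradient flow reads
\[
\dot\theta=\nabla G_{r_t}(\theta),\qquad (r_t)_i=y_i/\alpha-F_{\Theta}(\bx_i)\quad(i\le N).
\]
It exists for all time because the loss is smooth and nonnegative. Let $h_i=\ip\omega{x_i^\circ}$. We call $\theta$, or its component $w$, \emph{near} if $|\tilde a|+|w-\omega^\circ|\lesssim1$. Implied exponents may depend on the exponent in this bound.

The next lemma iterates \eqref{eq:ES}, in the spirit of higher-order concentration \cite{bgs}.

\begin{lemma}\label{lem:env}
Let $\phi$ and its derivatives be bounded, let $j\ge1$, and put $T_{\phi,j}(\omega)=\sum_ir_i\phi(h_i)x_i^{\otimes j}$. On (E1), $\|T_{\phi,j}\|_{L^q}\le C\|r\|_*$, where $C$ depends on $\phi$ only through finitely many derivative bounds. The same holds with $x_i^\circ$ and $\|r\|_\circ$. Consequently, $B_r(\omega)=|r|+\delta|g_r(\omega^\circ)|+\sum_{j=1}^L|\nabla^jg_r(\omega^\circ)|$ satisfies
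\begin{equation}\label{eq:env}
\|B_r\|_{L^q}\le C\|r\|_*,\qquad |\nabla G_r(\theta)|+|\nabla^2G_r(\theta)|\lesssim B_r(\omega)\quad\text{for all near }\theta.
\end{equation}
\end{lemma}
\begin{proof}
For $j\ge L$, (E1) gives $|T_{\phi,j}|\le C|r|$. We proceed by downward induction on $j$. All the $h_i$ have the same law, so $|\E T_{\phi,j}|\le C\|r\|_*$. Flipping $\omega_\iota$, for $\iota\notin I$, replaces $h_i$ by $h_i-2\omega_\iota x_{i\iota}$. Since $\omega_\iota x_{i\iota}=\pm\delta$, we have exactly
\begin{equation}\label{eq:flip}
\phi(h_i)-\phi(h_i-2\omega_\iota x_{i\iota})=\omega_\iota x_{i\iota}\,\phi_1(h_i)+x_{i\iota}^2\,\phi_2(h_i),
\end{equation}
where
\[
\phi_1(h)=\frac{\phi(h+2\delta)-\phi(h-2\delta)}{2\delta},\qquad \phi_2(h)=\frac{2\phi(h)-\phi(h+2\delta)-\phi(h-2\delta)}{2\delta^2}.
\]
These functions and their derivatives are bounded uniformly in $d$. The square root in \eqref{eq:ES} is therefore at most $|T_{\phi_1,j+1}|+|T_{\phi_2,j+2}|$, which closes the induction. The argument with $x_i^\circ$ is identical.

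The bound on $B_r$ follows from $\nabla^jg_r(\omega^\circ)=T_{\sigma^{(j)},j}$ and $g_r(\omega^\circ)=\tr T_{\sigma,2}$. The last claim is Taylor's formula at $\omega^\circ$, since $|\nabla^Lg_r|\le C|r|$ everywhere by (E1).
\end{proof}

\section{A Reference Trajectory}\label{app:ref}

\subsection{The relevant coordinates}

Call $z\in\R^m$ \emph{admissible} if $|H(z_l)|\le1/\mu$ for all $l$. Then $s(\pm z_l)\lesssim1$ and $H'(z_l)\lesssim1$. Define $\zeta=\zeta(z)\in\R^I$ by $\zeta_\iota=\omega_\iota\,s(\epsilon\,\omega^{S_l}z_l)$ for $\iota\in S_l$, and by $\zeta_\iota=\omega_\iota$ for the other $\iota\in I$. Put $w^z=\omega^\circ+\zeta(z)$. Then $w^0=\omega$, and $s'=s^{D-1}$ gives
\begin{equation}\label{eq:dz}
\partial w^z/\partial z_l=\epsilon\,\nabla(w\mapsto w^{S_l})\quad\text{evaluated at } w^z.
\end{equation}

\begin{lemma}\label{lem:signal}
On (E1), the following hold for admissible $z$.
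\begin{itemize}
\item[(a)] $\E|\nabla g_r(w^z)|^2\gtrsim\|r\|_*^2$, and $\ip r{\K^\circ r}\ge c_*|r|^2$ for a constant $c_*>0$.
\item[(b)] $\partial_{z_l}\E[\epsilon\,\sigma(\ip{w^z}x)]=\gamma H'(z_l)\chi_{S_l}(\bx)+\tO(\delta^{D+1})$, uniformly in $\bx$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We first show that the Gram matrix of $\{\zeta^U\}_{U\subseteq I}$ has least eigenvalue $\gtrsim1$. Given $\epsilon$, it is a tensor product over the blocks $S_l$, and the remaining coordinates contribute identity factors. For $U\subseteq S_l$, the monomial $\zeta^U$ is $\omega^U$ times a function of $\omega^{S_l}$. It is therefore orthogonal to every other monomial in the block except $\zeta^{S_l\setminus U}$. Let $n=|U|$ and $s_\pm=s(\pm z_l)$. After division by $\omega^U$, these two monomials take the values $(s_+^n,s_-^n)$ and $\epsilon(s_+^{D-n},-s_-^{D-n})$ on the equally likely events $\epsilon\omega^{S_l}=\pm1$. This $2\times2$ matrix has entries $\lesssim1$, and its determinant has absolute value at least $2(s_+s_-)^{D/2}\ge2$. The eigenvalue bound follows.

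Put $V_S=\sum_ir_i\chi_S(\bx_i)x_i$. By \eqref{eq:fourier},
\[
\nabla g_r(w^z)=\sum_S\delta^{|S|}\,\omega^{S\setminus I}\,\zeta^{S\cap I}\,\Gamma_S(\zeta)\,V_S,
\]
where $\Gamma_S=c_{|S|+1}+\tO(1/d)$ for bounded $|S|$. Terms with different $S\setminus I$ are orthogonal, so we may discard those with $|S\setminus I|\ge L$. The eigenvalue bound, applied for each remaining value of $S\setminus I$, gives $\E|\nabla g_r(w^z)|^2\gtrsim\sum_{|S|<L}d^{-|S|}|V_S|^2$. Now use \eqref{eq:count}. The same expansion with $x_i^\circ$ has no $\zeta$ and loses only constants. It gives $\ip r{\K^\circ r}\ge\|r\|_\circ^2/C$.

(b) Given $\epsilon$, the expectation of a monomial in $\zeta$ factors over the blocks. The factor for $S_l$ vanishes unless its exponents are all even or all odd, and in the even case it does not depend on $\epsilon$. So $\epsilon$ times the monomial has nonzero mean only if some block has all its exponents odd. Hence $\E[\epsilon\ip\zeta\bx^j]$ is $0$ for $j<D$, and is $D!\sum_lH(z_l)\chi_{S_l}$ for $j=D$.

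Let $\bar\sigma(u)=\E\sigma(h_1+u)$. The derivative in question is $\E[\epsilon\,\bar\sigma'(\delta\ip\zeta\bx)\,\delta\ip{\partial_{z_l}\zeta}\bx]$. Expand $\bar\sigma'$ to order $D-1$ and use $\bar\sigma^{(D)}(0)\delta^D=\gamma(1+O(1/d))$.
\end{proof}

\subsection{The residual}

We condition on $x_1^\circ,\dots,x_{2N}^\circ$ satisfying (E1) and (E2). The variables $\xi_i=(\bx_{i,I},\tilde y_i)$, $i\le N$, remain i.i.d. Let $K^\circ$ be the matrix of $\K^\circ$ on the training inputs. Its spectrum lies in $[c_*,CN]$. Put $\vartheta(t)=N^{-1}\tr e^{-tK^\circ}$ and $A=N\gamma/\alpha\lesssim1$, and define $z(t)$ by
\begin{equation}\label{eq:volterra}
z_l(t)=A\int_0^t\vartheta(t-t')\,\big(\beta_l^*-\mu H(z_l(t'))\big)\,dt'.
\end{equation}
Note that $z$ does not depend on $\xi$.

\begin{lemma}\label{lem:volterra}
The solution exists and is admissible for all $t$. Each $|z_l|$ is nondecreasing, and $|\dot z_l|\le Ae^{-c_*t}$.
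\end{lemma}
\begin{proof}
Local existence and uniqueness follow by Picard iteration. If $\beta_l^*=0$ then $z_l=0$, so by oddness we may take $\beta_l^*>0$. Let $\varphi=\beta_l^*-\mu H(z_l)$. Differentiating in two ways,
\begin{equation}\label{eq:zdot}
\frac{\dot z_l(t)}A=\varphi(t)+\int_0^t\vartheta'(t-t')\varphi(t')\,dt'=\beta_l^*\vartheta(t)-\int_0^t\vartheta(t-t')\,\mu H'(z_l)\dot z_l\,dt'.
\end{equation}
The function $\vartheta$ is log-convex, so $\vartheta(t-t')/\vartheta(t)$ is nonincreasing in $t$. While $\dot z_l\ge0$, the second expression therefore gives $\frac d{dt}(\dot z_l/\vartheta)\ge-A\mu H'(z_l)\,\dot z_l/\vartheta$. Thus $\dot z_l$ stays positive, and $\dot z_l\le A\vartheta$. At a first zero of $\varphi$, the first expression would be negative. So $0\le\mu H(z_l)<\beta_l^*\le1$ at all times.
\end{proof}

Define $\nu_t,\bar r_t\in\R^N$ and the function $\bar F_t$ by $\nu_0=0$ and
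\[
\dot\nu_t=\bar r_t,\qquad (\bar r_t)_i=\tilde y_i/\alpha-\bar F_t(\bx_i),\qquad \bar F_t=\K^\circ\nu_t+\gamma\sum_lH(z_l(t))\chi_{S_l}.
\]
Let $Y_0=(\tilde y_i)_{i\le N}$ and $Y_l=(\chi_{S_l}(\bx_i))_{i\le N}$. Each of these vectors has independent centered entries in $[-1,1]$. Solving the linear equation for $\bar r_t$ gives
\[
\bar r_t=\frac1{\sqrt N}\sum_{l=0}^mA_lY_l,\qquad A_0=\frac{\sqrt N}\alpha e^{-tK^\circ},\qquad A_l=-\sqrt N\gamma\int_0^te^{-(t-t')K^\circ}H'(z_l)\dot z_l\,dt'.
\]
The matrices $A_l$ do not depend on $\xi$. By Lemma \ref{lem:volterra} and the bounds on the spectrum of $K^\circ$,
\begin{equation}\label{eq:A}
|\dot z|+|\bar r_t|+\|A_l\|_\op+\|(K^\circ)^{1/2}A_l\|_\op\lesssim\varpi(t):=(t+1/N)^{-1/2}e^{-c_*t/4}.
\end{equation}
Note that $\int_0^\infty(1+t)^2\varpi^2\,dt\lesssim1$.

\begin{lemma}\label{lem:quad}
Let $U\subseteq I$ and $Z=\sum_i(\bar r_t)_i\chi_U(\bx_i)V_i$, where the vectors $V_i$ do not depend on $\xi$ and $|V_i|\le C$. Then $\|Z-\E_\xi Z\|_{L^q}\lesssim\varpi$, and $\E_\xi Z=\sum_i\mathsf e^U_iV_i$ for a vector $\mathsf e^U$ with $|\mathsf e^U|\lesssim\varpi$. If $|U|\le D$, then $\mathsf e^U=0$ unless $U=S_l$ for some $l$, and $\gamma\sum_i\mathsf e_i^{S_l}=\dot z_l$.
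\end{lemma}
\begin{proof}
Resampling $\xi_b$ changes $Z$ by at most
\[
C|(\bar r_t)_b|+\frac C{\sqrt N}\sum_l\Big(\|A_l\|_\op+\Big|\sum_i(A_l)_{ib}\chi_U(\bx_i)V_i\Big|\Big).
\]
The squares of these bounds sum to at most $C\sum_l\|A_l\|_\op^2$, so \eqref{eq:ES} gives the first claim. By independence, $\mathsf e_i^U=N^{-1/2}\sum_l(A_l)_{ii}\,\E_\xi[(Y_l)_i\chi_U(\bx_i)]$. The remaining claims follow from Assumption \ref{as:data} and \eqref{eq:zdot}.
\end{proof}

\subsection{The two motions do not interact}

Set $u_t(\omega)=\sum_i(\nu_t)_i\,\sigma'(h_i)\,x_i^\circ$ and $p_t(w)=\sum_l\dot z_l(t)\,w^{S_l}$. The \emph{reference trajectory} $\bar\Theta_t$ consists of the units
\[
\bar\theta_t=(0,\bar w_t),\qquad \bar w_t=w^{z(t)}+\epsilon\,u_t(\omega).
\]
It starts at the true initialization. By \eqref{eq:dz}, $\dot{\bar w}_t=\epsilon(\nabla p_t(\bar w_t)+\dot u_t)$.

\begin{lemma}\label{lem:flat}
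With overwhelming probability, there are nonnegative functions $\m(t)$ and $e_t(\omega)$ with
\[
\int_0^\infty(1+t)^2\m^2\,dt\lesssim1,\qquad (\E e_t^{q_0})^{1/q_0}+(\E_ke_t^{q_0})^{1/q_0}\le\delta\,\m(t),
\]
such that the following hold for all $t\ge0$ and $r\in\R^{2N}$.
\begin{itemize}
\item[(a)] $|\dot z|+|\bar r_t|+\max_\omega|\dot u_t|\le\m(t)$. In particular, all points within distance $1$ of $\bar\theta_t$ are near.
\item[(b)] $|\nabla G_{\bar r_t}(\theta)-(0,\epsilon\nabla p_t(w)+\epsilon\dot u_t)|\lesssim e_t(\omega)$ for all near $\theta=(\tilde a,w)$.
\item[(c)] $\big(\E\sup_{w\text{ near}}|\nabla^2g_r(w)\,\dot u_t|^2\big)^{1/2}\lesssim\delta\,\m(t)\,\|r\|_*$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $t$ and omit it from the notation. Define
\[
e(\omega)=\delta\big(|g_{\bar r}(\omega^\circ)|+|\dot u|+|\dot z|\big)+\max_{i\le2N}\big(|\bar r_i|+|\ip{\dot u}{x_i}|\big)+|\nabla_Ig_{\bar r}(\omega^\circ)|+\sum_{j=2}^{2L}\|\nabla^j(g_{\bar r}-p)(\omega^\circ)\|_\op.
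\]

\emph{Moments of $e$.} We claim that $\|e\|_{L^q(\xi,\omega)}\lesssim\delta\varpi$ for every $q$. Each $\bar r_i$ is sub-Gaussian at scale $\tO(\varpi/\sqrt N)$. For fixed $\omega$ and a fixed vector $v$ with $|v|\le1$, (E2) shows that $\ip{\dot u}v$ is sub-Gaussian at scale $\tO(\delta\varpi)$. Since $\ip{\dot u}{x_i}=\ip{\dot u}{x_i^\circ}$, this bounds the maximum over $i$. A union bound over the $2^d$ values of $\omega$ and a net of $5^d$ directions also gives $\|\max_\omega|\dot u|\|_{L^q}\lesssim\varpi$. Lemma \ref{lem:quad} with $U=\emptyset$ bounds $g_{\bar r}(\omega^\circ)$.

Split $\nabla^jg_{\bar r}(\omega^\circ)$ into boundedly many blocks. Each block has $j_1$ specified indices in $I$ and $n=j-j_1$ free indices outside $I$.

Suppose $j_1=0$ and $j\ge2$. The block is a sum over $l$ of terms $N^{-1/2}\sum_b(Y_l)_bM_b$, where $M_b=\sum_i(A_l)_{ib}\sigma^{(j)}(h_i)x_i^{\circ\otimes j}$. View $M_b$ as a $d\times d^{j-1}$ matrix. By (E2), both sums on the right of \eqref{eq:MH} are $\lesssim\varpi^2N/d$. So the operator norm of the block has moments $\lesssim\delta\varpi$.

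Suppose $j_1\ge1$. The block is $\delta^{j_1}Z$, with $Z$ as in Lemma \ref{lem:quad}, $|U|\le j_1$ and $V_i=\sigma^{(j)}(h_i)x_i^{\circ\otimes n}$. Its fluctuation is $\lesssim\delta\varpi$. Its mean over $\xi$ can be nonzero in only three cases.
\begin{itemize}
\item If $j_1>D$, the mean is $\lesssim\delta^{D+1}\sqrt N\varpi\lesssim\delta\varpi$.
\item If $j_1=D$ and $n\ge1$, it is $\lesssim\delta^D\sqrt{N/d}\,\varpi\lesssim\delta\varpi$ by (E2).
\item If $j_1=D$, $n=0$ and $U=S_l$, it is $\delta^D\sum_i\mathsf e^{S_l}_i\sigma^{(D)}(h_i)$. Over $\omega$ this has mean $\dot z_l(1+O(1/d))$. By \eqref{eq:ES}, \eqref{eq:flip} and (E2), its fluctuation is at most $C\delta^{D+1}\sqrt N|\mathsf e^{S_l}|\lesssim\delta\varpi$.
\end{itemize}
The entries $\dot z_l$ in the last case are exactly the nonzero derivatives of $p$ at $\omega^\circ$. This proves the claim.

\emph{Proof of (b).} By (E1) and Cauchy--Schwarz, $\|\nabla^{2L}g_{\bar r}\|_\op\le C\max_i|\bar r_i|$ everywhere. Also $\nabla g_{\bar r}(\omega^\circ)=\dot u+\nabla_Ig_{\bar r}(\omega^\circ)$. Taylor's formula gives $\nabla g_{\bar r}(w)=\nabla p(w)+\dot u+\tO(e)$ for near $w$. It follows that $\delta(|g_{\bar r}(w)|+|\nabla g_{\bar r}(w)|)\lesssim e$. Since $\nabla G_{\bar r}=(\delta g_{\bar r},(\epsilon+\delta\tilde a)\nabla g_{\bar r})$, we obtain (b).

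\emph{An operator bound.} For a derivative $\phi$ of $\sigma$ and $n\ge0$, consider the operator
\[
M:\ r'\mapsto\sum_ir'_i\,\phi(h_i)\,\ip{\dot u}{x_i^\circ}\,x_i^{\circ\otimes n}\ \in L^2(\omega).
\]
Give its domain the squared norm $\|r'\|_\circ^2+d_n|r'|^2$, where $d_0=d$ and $d_n=1$ for $n\ge1$. We claim that $\|M\|_\op$ has moments $\lesssim\delta\varpi$ over $\xi$. Treat each $l$ separately. Its contribution to $\dot u$ is $N^{-1/2}\sum_b(Y_l)_bv_b$, where $v_b(\omega)=\sum_i(A_l)_{ib}\sigma'(h_i)x_i^\circ$. Let $M_b$ be $M$ with $v_b$ in place of $\dot u$.

By (E2), $\|\sum_bv_bv_b^\top\|_\op\lesssim\varpi^2N/d$ for each $\omega$. Lemma \ref{lem:env} then gives
\[
\sum_b\|M_br'\|^2\lesssim\varpi^2\frac Nd\,\E\Big|\sum_ir_i'\phi(h_i)x_i^{\circ\otimes(n+1)}\Big|^2\lesssim\varpi^2\frac Nd\|r'\|_\circ^2.
\]
The Gram matrix of $(v_b)$ in $L^2(\omega)$ is $A_lK^\circ A_l$, which has norm $\lesssim\varpi^2$ by \eqref{eq:A}. So for every $\Psi\in L^2(\omega)$,
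\[
\sum_b\|M_b^*\Psi\|^2\le\frac1{d_n}\sum_i\sum_b\Big(\E\big[\phi(h_i)\ip\Psi{x_i^{\circ\otimes n}}\ip{x_i^\circ}{v_b}\big]\Big)^2
\lesssim\frac{\varpi^2}{d_n}\sum_i\E\ip\Psi{x_i^{\circ\otimes n}}^2\lesssim\varpi^2\frac Nd\|\Psi\|^2.
\]
The last step uses (E2) when $n\ge1$. The ranges of the $M_b$ span a space of dimension at most $2N^2$, so \eqref{eq:MH} proves the claim.

\emph{Proof of (a) and (c).} Let $\m(t)$ be the sum of the left side of (a), the two $q_0$-norms of $e_t/\delta$, and the numbers $\|M\|_\op/\delta$ for $\phi=\sigma^{(j+1)}$ and $0\le n\le j<L$. Then $\|\m(t)\|_{L^q}\lesssim\varpi(t)$ for every $q$. Minkowski's inequality gives the bound on $\int(1+t)^2\m^2$ with overwhelming probability, and (a) holds by definition.

For $1\le j<L$, the block of $\nabla^{j+1}g_r(\omega^\circ)[\dot u]$ with indices $\iota_1,\dots,\iota_{j-n}$ in $I$ equals $Mr'$, where $r'_i=r_ix_{i\iota_1}\cdots x_{i\iota_{j-n}}$. The tensors that define $\|r'\|_\circ$ are blocks of tensors $\sum_ir_ix_i^{\otimes n'}$, so $\|r'\|_\circ\le C\|r\|_*$, using (E1) when $n'>L$. If $n=0$, then $d|r'|^2\le|r|^2$. Each block therefore has $L^2$ norm at most $C\delta\m\|r\|_*$. Finally, $|\nabla^{L+1}g_r(w)[\dot u]|\le C|r|\,e(\omega)$ for all $w$, by (E1). Taylor's formula at $\omega^\circ$ gives (c).
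\end{proof}

\begin{lemma}\label{lem:ref}
With overwhelming probability, for all $t$ and $r$,
\begin{equation}\label{eq:ref}
(\E_kB_r^{q_0})^{1/q_0}\le C\|r\|_*,\qquad \|J_{\bar\Theta_t}^*r\|\gtrsim\|r\|_*,\qquad \|J_{\bar\Theta_t}\dot{\bar\Theta}_t-\dot{\bar F}_t\|_\dagger\lesssim\delta\,\m(t).
\end{equation}
Moreover,
\begin{equation}\label{eq:linear}
\Big\|\K\nu_\infty-\K^\circ\nu_\infty-\gamma D\sum_lz_l(\infty)\chi_{S_l}\Big\|_\dagger\lesssim\delta.
\end{equation}
\end{lemma}
\begin{proof}
We first prove \eqref{eq:ref} with $\E$ in place of $\E_k$. The first bound is then \eqref{eq:env}. Integrating Lemma \ref{lem:flat}(c) over time and along a segment gives
\begin{equation}\label{eq:dropu}
\|\nabla g_r(\bar w_t)-\nabla g_r(w^{z(t)})\|_{L^2}\lesssim\delta\|r\|_*.
\end{equation}
With Lemma \ref{lem:signal}(a), this gives the second bound. Next, for any admissible $z'$,
\begin{equation}\label{eq:response}
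\E\ip{\nabla g_r(w^{z'})}{\nabla p_t(w^{z'})+\dot u_t}=\Big\langle r,\ \gamma\sum_lH'(z'_l)\dot z_l(t)\chi_{S_l}+\K^\circ\bar r_t\Big\rangle+\tO(\delta\m\|r\|_*).
\end{equation}
Indeed, by \eqref{eq:dz} the term with $\nabla p_t$ is $\sum_l\dot z_l\,\partial_{z'_l}\E[\epsilon g_r(w^{z'})]$, which Lemma \ref{lem:signal}(b) evaluates. In the term with $\dot u_t$, Lemma \ref{lem:flat}(c) lets us replace $w^{z'}$ by $\omega^\circ$, and that term then equals $\ip r{\K^\circ\bar r_t}$. Taking $z'=z(t)$ and using \eqref{eq:dropu} gives the third bound.

Now take $z'=0$. By Lemma \ref{lem:flat}(b) and \eqref{eq:env}, the left side of \eqref{eq:response} is within $\tO(\delta\m\|r\|_*)$ of $\E\ip{\nabla G_r(0,\omega)}{\nabla G_{\bar r_t}(0,\omega)}=\ip r{\K\bar r_t}$. Since $H'(0)=D$, integration over $t$ gives \eqref{eq:linear}.

To pass to $\E_k$, condition on the data. The quantities $\E_kB_r^{q_0}$, $\E_k|\nabla G_r(\bar\theta)|^2$ and $\E_k\ip{\nabla G_r(\bar\theta)}{\dot{\bar\theta}}$ are averages of $k$ i.i.d.\ terms, with parameters $(r,\nu,z,\bar r,\dot z)$. By homogeneity we may restrict to $|r|=1$, $|\bar r|+|\dot z|\le1$, $|\nu|\le N$ and admissible $z$. This set has dimension $O(N)$. On it, the terms and their Lipschitz constants are polynomially bounded in $d$. For $C_0$ large, Hoeffding's inequality and a net show that, with overwhelming probability, all three averages are uniformly within $1/d$ of their means.
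\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We work on the intersection of the events above. Put $\eta=d^{-1/4}$, so that $\delta=\eta^2$.

\begin{lemma}\label{lem:track}
Gradient flow converges to a point $\Theta_\infty$ with zero training error and $|a_j|\le N$ for all $j$. Moreover, $\|F_{\Theta_\infty}-\bar F_\infty\|_\dagger\lesssim\eta$.
\end{lemma}
\begin{proof}
Let $\rho_t=r_t-\bar r_t$ and $\Delta_t=\Theta_t-\bar\Theta_t$. Let $T>0$ be the supremum of the times $t$ with $\int_0^t\|\rho\|_*\le\eta$. We work on $[0,T)$ and show that $T=\infty$.

\emph{Almost all units stay close to the reference.} By \eqref{eq:ref}, Lemma \ref{lem:flat} and Minkowski's inequality, $\int_0^T(B_{\rho_t}+e_t)\,dt$ has $L^{q_0}(\E_k)$ norm $\lesssim\eta$. Call a unit \emph{good} if this integral is at most $R$ times that norm. All but a fraction $R^{-q_0}\le N^{-100}$ of the units are good.

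Within distance $1$ of $\bar w_t$, the Hessian of $p_t$ has operator norm at most
\[
\Lambda(t)=(D-1)2^{D-2}\sum_l|\dot z_l|\,s(|z_l|)^{D-2}=(D-1)2^{D-2}\,\frac d{dt}\sum_l\log s(|z_l|).
\]
The equality uses the monotonicity in Lemma \ref{lem:volterra}. Thus $\Lambda\lesssim\m$ and $\exp\int_0^\infty\Lambda\lesssim1$. While $|\theta-\bar\theta|\le1$, Lemma \ref{lem:flat}(b) and \eqref{eq:env} give
\begin{equation}\label{eq:velocity}
|\nabla G_{\bar r}(\theta)-\dot{\bar\theta}|\le\Lambda|\theta-\bar\theta|+\tO(e_t),\qquad |\dot\theta-\nabla G_{\bar r}(\theta)|=|\nabla G_\rho(\theta)|\lesssim B_\rho.
\end{equation}
By Gr\"onwall's inequality, every good unit satisfies $|\theta-\bar\theta|\lesssim\eta$ on $[0,T)$.

The other units are negligible. Since $\int_0^T|r_t|\lesssim1$, every unit has $|a|\le N$ and $|\theta-\bar\theta|\le N^2$. Where $|a|\le N$, we have $|\nabla G_r|+|\nabla^2G_r|\le N^2|r|$. In each average below, these crude bounds lose at most a factor $N^{20}$, and they are used only on a fraction $N^{-100}$ of the units. Hence \eqref{eq:env} and \eqref{eq:ref} give $\|(J_\Theta-J_{\bar\Theta})^*r\|\lesssim\eta\|r\|_*$ and
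\begin{equation}\label{eq:close}
\|r\|_*\lesssim\|J_\Theta^*r\|\lesssim\|r\|_*,\qquad \|F_\Theta-F_{\bar\Theta}\|_\dagger\lesssim\eta,\qquad \|F_\Theta-F_{\bar\Theta}-J_\Theta\Delta\|_\dagger\lesssim\eta^2.
\end{equation}
Integrating the last bound in \eqref{eq:ref}, from $F_{\bar\Theta_0}=\bar F_0=0$, gives $\|F_{\bar\Theta}-\bar F\|_\dagger\lesssim\delta$.

\emph{First energy estimate.} At the training inputs, $F_\Theta-\bar F=f_0/\alpha-\rho$. By \eqref{eq:close} and Lemma \ref{lem:test}, $\ip\rho{J_\Theta\Delta}=-|\rho|^2+\tO(\eta^2\|\rho\|_*)$. Since $\dot\Delta=J_\Theta^*\rho+(J_\Theta^*\bar r-\dot{\bar\Theta})$, inequality \eqref{eq:velocity} yields
\[
\frac12\frac d{dt}\|\Delta\|^2+|\rho|^2\le\Lambda\|\Delta\|^2+\tO\big(\eta^2\|\rho\|_*+\eta\delta\m\big).
\]
By Gr\"onwall's inequality and the definition of $T$,
\begin{equation}\label{eq:energy}
\sup_{t<T}\|\Delta_t\|^2+\int_0^T|\rho|^2\,dt\lesssim\eta^3.
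\end{equation}

\emph{Second energy estimate.} At the training inputs, $\dot\rho=-J_\Theta J_\Theta^*\rho-\mathcal E$, where
\[
\mathcal E=J_\Theta(J_\Theta^*\bar r-\dot{\bar\Theta})+(J_\Theta-J_{\bar\Theta})\dot{\bar\Theta}+(J_{\bar\Theta}\dot{\bar\Theta}-\dot{\bar F}).
\]
We bound the first term by \eqref{eq:velocity} and \eqref{eq:close}, the second by \eqref{eq:env} and $|\dot{\bar\theta}|\lesssim\m$, and the third by \eqref{eq:ref}. This gives $\|\mathcal E\|_\dagger\lesssim(\|\Delta\|+\delta)\m\lesssim\eta^{3/2}\m$. By the lower bound in \eqref{eq:close} and Young's inequality, there is a number $\mathfrak c\gtrsim1$ such that
\[
\frac d{dt}|\rho|^2+\mathfrak c\,\|\rho\|_*^2\le\tO(\eta^3\m^2).
\]
Multiply by $t$, integrate by parts and use \eqref{eq:energy} to get $\int_0^Tt\|\rho\|_*^2\lesssim\eta^3$. Repeating this with $t^2$, and using $|\rho|\le2\|\rho\|_*$, gives $\int_0^Tt^2\|\rho\|_*^2\lesssim\eta^3$.

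The initial value $\rho_0=(f_0(\bx_i)/\alpha)_{i\le N}$ has $|\rho_0|\lesssim1$ by Lemma \ref{lem:test}. The same differential inequality then gives $|\rho_t|\lesssim1$, and so $\|\rho_t\|_*\lesssim\sqrt N$. We use this bound for $t\le1/N$ and Cauchy--Schwarz afterwards:
\[
\int_0^T\|\rho\|_*\,dt\lesssim N^{-1/2}+\eta^{3/2}\Big(\int_{1/N}^\infty\frac{dt}{t+t^2}\Big)^{1/2}\lesssim\eta^{3/2}.
\]
By the choice of $c$, the left side is less than $\eta/2$. Hence $T=\infty$.

It follows that $\int_0^\infty|r_t|<\infty$. So every unit converges and the limiting residual is zero. The last claim follows from \eqref{eq:close} and the line after it.
\end{proof}

\begin{lemma}\label{lem:kkt}
With overwhelming probability, $f^\Q_\alpha$ exists and is unique, $\|f^\Q_\alpha\|_\infty\lesssim\alpha$, and $\|f^\Q_\alpha/\alpha-\bar F_\infty\|_\dagger\lesssim\delta$.
\end{lemma}
\begin{proof}
Put $n_S=\max(|S|,1)$ and
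\[
z_S(r)=\gamma_{|S|}\ip r{\chi_S},\qquad \Phi(r)=\sum_S\gamma_{|S|}H_{|S|}(z_S(r))\,\chi_S.
\]
We have $\sum_Sn_Sz_S(r)^2=\ip r{\K r}=\E|\nabla G_r(0,\omega)|^2$. By Lemma \ref{lem:signal}(a), \eqref{eq:env} and Cauchy--Schwarz, for any numbers $t_S$,
\begin{equation}\label{eq:equiv}
\|r\|_*^2\lesssim\sum_Sn_Sz_S(r)^2\lesssim\|r\|_*^2,\qquad \Big\|\sum_S\gamma_{|S|}t_S\chi_S\Big\|_\dagger^2\lesssim\sum_S\frac{t_S^2}{n_S}.
\end{equation}
The last bound also holds for the supremum norm, because $\K(\bx,\bx)\le C$. The first shows that $\K$ is positive definite on the sample, so interpolation is feasible. The functional $\Q_\alpha$ is smooth, strictly convex and coercive on its domain. Its constrained minimizer is therefore unique, and the optimality conditions say that $f^\Q_\alpha=\alpha\Phi(\nu^*)$ for some $\nu^*\in\R^N$.

For $n\ge2$ we have $H_n'(z)=\frac n2(s_n(z)^{2n-2}+s_n(-z)^{2n-2})$ and $s_n(z)s_n(-z)\ge1$. So $H_n'\ge n$, and $|H_n'(z)-n|\le Cn^2|z|$ for $n|z|\le1/2$, uniformly in $n$. Also $H'\lesssim1$ within distance $\tO(\delta)$ of an admissible value, because $(\log s)'=s^{D-2}$.

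We claim that, with overwhelming probability, $\nu=\nu_\infty$ satisfies
\begin{equation}\label{eq:dual}
|z_{S_l}(\nu)-z_l(\infty)|\lesssim\delta\ \text{ for all } l,\qquad n_S|z_S(\nu)|\lesssim\delta\ \text{ for all other }S.
\end{equation}
For $|S|>D$, \eqref{eq:kappa} gives $n_S\gamma_{|S|}\le C\delta^{D+1}$, and it suffices that $|\nu|\lesssim1$. For the polynomially many $S$ with $|S|\le D$, use $\gamma_{|S|}\le C\delta$ and integrate Lemma \ref{lem:quad} over time, with $U=S\cap I$ and $V_i=\chi_{S\setminus I}(\bx_i)$.

Integrating Lemma \ref{lem:flat}(a,b) at $\theta=(0,\omega)$ gives $\sum_Sn_Sz_S(\nu_\infty)^2\lesssim1$. By \eqref{eq:equiv} and \eqref{eq:dual}, we can therefore linearize every term of $\Phi(\nu_\infty)$ except those at $S_1,\dots,S_m$. Up to errors $\tO(\delta)$ in $\|\cdot\|_\dagger$, this and \eqref{eq:linear} give
\[
\Phi(\nu_\infty)\approx\K\nu_\infty+\gamma\sum_l\big(H(z_l(\infty))-Dz_l(\infty)\big)\chi_{S_l}\approx\bar F_\infty.
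\]
At the training inputs, $\Phi(\nu^*)-\bar F_\infty=f_0/\alpha$. With $r=\nu^*-\nu_\infty$, the bound $H_n'\ge n$ and Lemma \ref{lem:test} give
\[
\sum_Sn_Sz_S(r)^2\le\ip r{\Phi(\nu^*)-\Phi(\nu_\infty)}\lesssim\delta\|r\|_*.
\]
By \eqref{eq:equiv}, $\|r\|_*\lesssim\delta$ and $\sum_Sn_Sz_S(r)^2\lesssim\delta^2$. So $\nu^*$ also satisfies \eqref{eq:dual}: use closeness for $|S|\le D$ and $|\nu^*|\lesssim1$ for $|S|>D$. Hence $H'_{|S|}\lesssim n_S$ on the interval spanned by $0$, $z_S(\nu_\infty)$ and $z_S(\nu^*)$. Now \eqref{eq:equiv} gives $\|\Phi(\nu^*)-\Phi(\nu_\infty)\|_\dagger\lesssim\delta$ and $\|\Phi(\nu^*)\|_\infty\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The functions $f^\infty_\alpha$, $f^\Q_\alpha$ and $f_0+\alpha\bar F_\infty$ all interpolate the training data. Let $f$ be the difference of any two of them. By Lemmas \ref{lem:test}, \ref{lem:track} and \ref{lem:kkt}, with overwhelming probability $\|f\|_\dagger\lesssim\alpha\eta$, and therefore $N^{-1}\sum_{i>N}f(\bx_i)^2\lesssim\eta^2$. On the same event, $\|f\|_\infty$ is bounded by a fixed power of $d$.

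The function $f$ does not depend on the test inputs. For any fixed $M$, with overwhelming probability over the training data and the initialization, the bound on the test average fails with conditional probability at most $d^{-M}$. Taking $M$ large and averaging over the test inputs gives
\begin{equation}\label{eq:final}
\|f^\infty_\alpha-f^\Q_\alpha\|_{L^2}+\|f^\infty_\alpha-f_0-\alpha\bar F_\infty\|_{L^2}\lesssim\eta.
\end{equation}
By the choice of $c$, the left side is at most $d^{-1/5}$.
\end{proof}

\section{Proofs of Theorem \ref{thm:risk} and Corollary \ref{cor:rich}}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
All limits are in probability. Split $K^\circ=K_<+K_=+K_>$ according to whether $|S|$ is below, equal to or above $D$, as in the analysis of kernel regression \cite{misiakiewicz}.

\emph{The spectrum of $K^\circ$.} The matrix $K_<$ has rank $O(d^{D-1})=o(N)$. For fixed $n$, the part of $K^\circ$ of degree above $n$ has constant diagonal. By \eqref{eq:kappa}, its off-diagonal entries have second moment $\sum_{|S|>n}(\kappa^\circ_{|S|})^2\le Cd^{-n-1}$. Take $n=D$ and use $\E\sigma'(G)^2=\sum_{n\ge1}c_n^2/(n-1)!$. This gives $|K_>-\kappa_>\mathrm{Id}|^2=o(N)$.

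Next, $K_==(\kappa_=+o(1))\,\Xi\Xi^\top/p$, where $p=\binom{d-P}D$ and the $N\times p$ matrix $\Xi$ lists the degree-$D$ monomials outside $I$. By \cite[Theorem 1.5]{bvz}, the sample covariance of the $D$-fold products of distinct independent signs obeys the Marchenko--Pastur law when $p/N$ has a positive finite limit. So for $\psi>0$, the spectral law of $\Xi\Xi^\top/p$ tends to $\mathrm{MP}_\psi$. For $\psi=0$ the same follows from $\E|\Xi\Xi^\top/p-\mathrm{Id}|^2\le N^2/p$.

By the rank and Hoffman--Wielandt inequalities, the spectral law of $K^\circ$ tends to that of $\kappa_=u+\kappa_>$ with $u\sim\mathrm{MP}_\psi$. The spectrum is bounded below by $c_*$, so $N^{-1}\tr(K^\circ)^{-1}\to\tau$.

\emph{The coefficients.} Let $\bar\beta_l=\mu H(z_l(\infty))$. Letting $t\to\infty$ in \eqref{eq:volterra} shows that $\bar\beta_l$ solves \eqref{eq:prox} with $\lambda$ replaced by $\alpha/(\gamma\tr(K^\circ)^{-1})=\lambda(1+o(1))$. Implicit differentiation of \eqref{eq:prox} gives $|\partial\beta_l/\partial\log\lambda|\le|\beta_l^*|\le1$. Hence $\bar\beta_l-\beta_l\to0$. By \eqref{eq:final}, up to $o(1)$ in $L^2$,
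\[
f^\infty_\alpha=f_0+\sum_l\bar\beta_l\chi_{S_l}+h,\qquad h=\K^\circ(K^\circ)^{-1}Y,\qquad Y=Y_0-\sum_l\bar\beta_lY_l.
\]
The function $h$ does not depend on $\bx_I$. This gives the formula for $\hat f^\infty_\alpha(S_l)$. By orthogonality, it also gives $\|f^\infty_\alpha-f^*\|_{L^2}=(\mathsf b+\|h\|_{L^2}^2)^{1/2}+o(1)$.

\emph{The variance.} Split $\|h\|_{L^2}^2=Y^\top(M_<+M_=+M_>)Y$ by degree. The three positive semidefinite matrices depend only on the $x_i^\circ$. For an arbitrary vector $Y$,
\[
\sum_S\hat h(S)^2/\kappa^\circ_{|S|}=Y^\top(K^\circ)^{-1}Y\le C|Y|^2.
\]
Hence $\|M_=\|_\op\le Cd^{-D}$ and $\tr M_>\le CNd^{-D-1}\to0$.

Let $\pi$ be the part of $h$ of degree at most $L$. The last display gives $[\pi]\le C|Y|$. The second moment bound with $n=L$ shows that the part of $K^\circ$ of degree above $L$ has bounded norm, with probability tending to one. Thus $\sum_{i\le N}\pi(\bx_i)^2\le C|Y|^2$, and (E3) gives $\|M_<\|_\op\lesssim1/N$. Since $M_<$ has rank $O(d^{D-1})$, its trace tends to zero.

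Finally, $\tr M_==\kappa_D^\circ\tr\big((K^\circ)^{-1}K_=(K^\circ)^{-1}\big)$ and $N\kappa^\circ_D\to\psi\kappa_=$. Substitute $K_==K^\circ-K_<-K_>$. The term $(K^\circ)^{-1}K_<(K^\circ)^{-1}$ has norm at most $1/c_*$ and rank $o(N)$. Therefore
\[
\tr M_=\to\psi\kappa_=\int\Big(\frac1{\kappa_=u+\kappa_>}-\frac{\kappa_>}{(\kappa_=u+\kappa_>)^2}\Big)\mathrm{MP}_\psi(du)=\mathsf v.
\]
So $M=M_<+M_=+M_>$ has $\tr M\to\mathsf v$ and $\|M\|_\op\to0$. Given the $x_i^\circ$, the entries of $Y$ are i.i.d., bounded and centered, with variance $\mathsf b+\varsigma^2+o(1)$. The conditional variance of $Y^\top MY$ is at most $C\|M\|_\op\tr M\to0$. Hence $\|h\|_{L^2}^2=(\mathsf b+\varsigma^2)\mathsf v+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rich}]
Here $\mathsf v=0$ and $\tau=1/(\kappa_=+\kappa_>)$, so it remains to solve \eqref{eq:prox}. Suppose that $\lambda_0<\infty$. Then $\mu\to0$.

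If $D\ge3$, then $\lambda\to(D-2)\lambda_0$, and $H^{-1}(\beta/\mu)\to1/(D-2)$ for each fixed $\beta>0$. If $D=2$, put $\ell=\log(d^2/N)$. Then $\lambda\sim2\alpha/(\alpha_*\ell)$, $1/\mu\asymp\ell e^\ell\alpha_*/\alpha$ and $H^{-1}=\frac12\arcsinh$. In both cases $\lambda H^{-1}(\beta/\mu)\to\lambda_0$ for each fixed $\beta>0$. This function of $\beta$ is odd and increasing, so $\beta_l-\sign(\beta_l^*)(|\beta_l^*|-\lambda_0)_+\to0$.

The case $\lambda_0=\infty$ follows from the case $\lambda_0=1$, because $|\beta_l|$ is nonincreasing in $\alpha$ and $|\beta_l^*|\le1$.
\end{proof}

\end{document}
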